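# Eliminating the Estimation Effect in Kernel Specification Tests: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Song (2022) showed that a projected kernel frees a specification test from the estimation effect, when the model is a smooth parametric regression estimated at rate $o_p(n^{-1/4})$. We determine which models admit such a test. Their null limit holds for a model of any form whose convex hull has fat-shattering dimension $o(\gamma^{-2})$ at scale $\gamma$, under a mild condition on its tangent space. The multiplier bootstrap remains valid, no rate is needed for the projection, and the model need not be Donsker. For every bounded convex model, the shattering condition is also necessary for attaining oracle local power uniformly over designs. If the dimension has exact order $\gamma^{-2}$, root-$n$ testing is possible but the estimation effect cannot be removed. If the dimension has larger order, no test has root-$n$ power. For non-convex models we locate the same threshold up to logarithmic factors.

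JEL Classification: C12; C14; C52

Keywords: Specification Tests, Estimation Effect, Reproducing Kernel Hilbert Spaces, Fat-Shattering Dimension, Minimax Power

## 1. Introduction

This paper asks for which regression models the estimation effect can be removed from a kernel specification test. Li and Song (2022), henceforth LS, project the kernel away from the scores of a parametric model. Their main result, Theorem 7, says that the statistic then has the same weighted chi-square limit as if the parameter were known. It requires finitely many parameters, two derivatives, linearly independent scores, and an estimator with error $o_p(n^{-1/4})$.

We improve that theorem in the following ways.

**General Models.** We replace the projection by a convex program that involves only the values of the model functions at the sample points. The limit of LS is obtained without a parametrization or a rank condition. For convex models, such as partially linear ones, any consistent estimator may be used, computed on the same sample.

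**No Rate for the Projection.** Escanciano (2024) and Li, Lu and Song (2026) develop orthogonal kernel tests for finite-dimensional parameters, and Sancetta (2022) treats nuisance functions in a reproducing kernel Hilbert space (RKHS). The most general theory we know is that of Escanciano (2026). It uses cross-fitting and requires the product of the errors in the regression and in the projection to be $o_p(n^{-1/2})$. The projection depends on the law of the covariates, about which the null hypothesis says nothing. We need neither smoothness of the projection nor a rate for estimating it.

**Beyond Donsker Classes.** For a scalar functional, Hirshberg and Wager (2021) dispense with the product rate when the model is a Donsker class. Our result also covers classes that are not Donsker. The key is a chaining bound on $L_1$ balls, which stays finite when the entropy integral diverges.

**An Exact Threshold.** We prove a matching lower bound for every bounded convex model and for all tests. A single number, $\kappa=\limsup_{\gamma\to0}\gamma^2\operatorname{fat}_\gamma$, decides what is possible uniformly over designs. Oracle power is attainable if and only if $\kappa=0$, and root-$n$ power is attainable if and only if $\kappa<\infty$. We know of no earlier characterization of this kind.

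**The Meaning of the Rate $n^{-1/4}$.** For a convex model, $\kappa=0$ holds exactly when some estimator attains the rate $o(n^{-1/4})$ uniformly. The rate assumed by LS therefore need not be attained by the estimator in use, but it must be attainable in the model.

Section 2 explains the main idea and its relation to earlier work. Section 3 defines the statistic and gives its limits, and Section 4 treats the bootstrap. Section 5 contains the characterization, and Section 6 concludes. Appendix A lists the cited tools. Appendices B and C contain the proofs.

## 2. Main Idea, Scope and Challenges

### 2.1 The Model and the Projected Kernel

Let $(Y_i,X_i)$, $i\le n$, be i.i.d., let $P$ be the law of $X$, and let $\mathcal F$ be a class of functions. The null hypothesis is

$$H_0:\quad Y=f_0(X)+\varepsilon,\qquad \mathbb E(\varepsilon\mid X)=0,\qquad\text{for some } f_0\in\mathcal F .$$

Write $Pg=\mathbb Eg(X)$. For scalars or vectors $g_1,\dots,g_n$, write $P_ng=n^{-1}\sum_ig_i$ and $\|g\|_n^2=P_n\|g\|^2$. Functions are identified with their sample values. To avoid measurability questions, every class is assumed to consist of pointwise limits of a countable subclass.

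Let $k$ be a kernel whose RKHS $\mathcal H$ has orthonormal basis $(e_l)$. Its feature map is $\phi_x=k(x,\cdot)=\sum_le_l(x)e_l$. Given a closed subspace $\mathcal T\subset L_2(P)$, let $g^\perp$ be the projection of $g$ on $\mathcal T^\perp$, and put

$$\phi^\perp_x=\sum_le_l^\perp(x)\,e_l,\qquad k_p(x,x')=\langle\phi_x^\perp,\phi^\perp_{x'}\rangle .$$

When $\mathcal T$ is spanned by the scores of a parametric regression, $k_p$ is the kernel in equation (8) of LS.

### 2.2 Reweighting the Sample

The features $\phi^\perp$ are orthogonal to $\mathcal T$ in the population. We look for features that are nearly orthogonal to the model in the sample. Whether they exist depends on the following notion, due to Kearns and Schapire (1994).

**Definition 1** *A class $\mathcal G$ $\gamma$-shatters $x_1,\dots,x_m$ if there are numbers $r_1,\dots,r_m$ such that, for each $s\in\{-1,1\}^m$, some $g\in\mathcal G$ satisfies $s_j(g(x_j)-r_j)\ge\gamma$ for all $j$. The supremum of such $m$ is $\operatorname{fat}_\gamma(\mathcal G)$. We set*

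$$\kappa(\mathcal G)=\limsup_{\gamma\downarrow0}\gamma^2\operatorname{fat}_\gamma(\mathcal G)\in[0,\infty].$$

The next lemma is our main tool. When $\kappa=0$, an arbitrarily small change of the sample weights integrates the whole class with error $o(n^{-1/2})$.

**Lemma 2** *Let $\mathcal G$ be convex and bounded by one, with $\kappa(\mathcal G)<\infty$, and let $\eta\in(0,1)$. There are $M$ and $n_0$, depending only on $\mathcal G$ and $\eta$, with the following property. For all $n\ge n_0$, all $P$ and all measurable $|h|\le1$, with probability at least $1-\eta$ there is $u\in[-\eta,\eta]^n$ such that*

$$\sup_{d\in\mathcal G-\mathcal G}\big|P_n\big((h+u)d\big)-P(hd)\big|\le M\eta/\sqrt n .$$

*If $\kappa(\mathcal G)=0$, one may take $M=1$.*

**Proof** See Appendix C. ∎

Non-convex models enter through their convex hulls. Let $N_2(s,\mathcal G)$ be the supremum, over finitely supported laws $\mu$, of the $L_2(\mu)$ covering number at radius $s$.

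**Lemma 3** *If $\mathcal G$ is bounded by one and*

$$\int_0^1\sqrt{\log N_2(s,\mathcal G)}\,ds<\infty,\tag{1}$$

*then $\kappa(\operatorname{conv}\mathcal G)=0$.*

**Proof** See Appendix C. ∎

Condition (1) covers bounded VC-subgraph classes, such as threshold models, and Hölder balls of smoothness $s>d/2$ on $[0,1]^d$. The condition $\kappa=0$ reaches further. The convex class

$$\big\{f:[0,1]\to[-1,1]:\ |f(x)-f(x')|\le\varpi(|x-x'|)\big\},\qquad\varpi(s)=\frac{\sqrt s}{\log(e/s)},\tag{2}$$

has $\kappa=0$ and is not Donsker under the uniform law. This is verified in Appendix C.

### 2.3 Challenges for Existing Approaches

Two approaches to the estimation effect are relevant here. The first estimates the projection and plugs it in. It goes back to Neyman (1959) and was brought to omnibus tests by Bickel, Ritov and Stoker (2006) and Escanciano and Goh (2014). For an infinite-dimensional model, this is a second nonparametric problem. If $\mathcal T$ consists of all functions of a subvector $Z$, one must estimate $\mathbb E(\phi_X\mid Z)$, and no rate is available without assumptions on the design. When such assumptions hold, the theory of Escanciano (2026) can accommodate models larger than ours. It also covers residuals other than regression errors.

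The second approach chooses weights that minimize a worst-case bias; see Donoho (1994), Armstrong and Kolesár (2021) and Hirshberg and Wager (2021). Program (3) below is an RKHS-valued version of the program in the last paper, and we do not claim its form as new. The difficulty is to find exactly when it succeeds, and whether another method could do better. Asymptotic equicontinuity, on which the Donsker theory rests, fails for the class (2).

On the side of lower bounds, Robins et al. (2009) treat Hölder classes, and Shah and Peters (2020) show that conditional independence cannot be tested without restrictions. Mou, Wainwright and Bartlett (2022) use shattering in lower bounds with a known propensity score. Our construction adapts the mixtures of Robins et al. (2009) to an arbitrary shattered set.

## 3. A Balanced Test Statistic and its Asymptotic Results

### 3.1 The Balanced Test Statistic

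Let $\mathcal F_n\subset\mathcal F$ be non-random sets containing $f_0$. The leading case is $\mathcal F_n=\mathcal F$. Smaller sets are useful for curved models, as explained below. For $a=(a_1,\dots,a_n)\in\mathcal H^n$, put

$$B_n(a)=\sup_{f,f'\in\mathcal F_n}\big\|\sqrt n\,P_n\big(a(f-f')\big)\big\| .$$

This bounds the estimation effect of every estimator with values in $\mathcal F_n$. Define

$$\hat a=\arg\min_a\big\{\|a-\phi\|_n^2+B_n(a)^2\big\}.\tag{3}$$

The objective is strongly convex. Projecting each $a_i$ on the span of $\phi_{X_1},\dots,\phi_{X_n}$ does not increase it, so (3) is a finite-dimensional program with a unique solution. If $\mathcal F_n$ were a linear space, the penalty would force exact orthogonality, and $\hat a$ would be the least squares residual of the features, as in LS.

Given an estimator $\hat f$, let $\hat\varepsilon_i=Y_i-\hat f(X_i)$ and

$$T_n=\frac1{n-1}\sum_{i\ne j}\hat\varepsilon_i\,\langle\hat a_i,\hat a_j\rangle\,\hat\varepsilon_j .$$

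### 3.2 Asymptotic Null Distribution

We use four assumptions.

- (A1) The law of $(X,\varepsilon)$ is fixed, $\mathbb E(\varepsilon\mid X)=0$, and $\mathbb E(\varepsilon^2\mid X)$ is bounded. The kernel is bounded and measurable, and $\mathcal H$ is separable.

- (A2) There is $F\ge1$ with $PF^2<\infty$ and $|f|\le F$ for all $f\in\mathcal F$, such that $\kappa(\operatorname{conv}\{f/F:f\in\mathcal F\})=0$.

- (A3) There is a closed subspace $\mathcal T\subset L_2(P)$ with two properties. (i) It is the closed span of functions of the form $\lim_nc_nd_n$, where the limit is in $L_2(P)$, $d_n\in\mathcal F_n-\mathcal F_n$ and $c_n=o(\sqrt n)$. (ii) For $h$ in a dense subset of $\mathcal T^\perp$, the function $hF$ is bounded and $\sup_{f\in\mathcal F_n}|P(h(f-f_0))|=o(n^{-1/2})$.

- (A4) $\hat f\in\mathcal F_n$ with probability tending to one, $\|\hat f-f_0\|_n=o_p(1)$, and $\max_i|\hat f(X_i)-f_0(X_i)|=O_p(1)$.

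**Lemma 4** *Under (A1)–(A3), $\|\hat a-\phi^\perp\|_n=o_p(1)$ and $B_n(\hat a)=o_p(1)$.*

**Theorem 5** *Under (A1)–(A4) and $H_0$,*

$$T_n\xrightarrow{d}\sum_{j\ge1}\lambda_j(W_j^2-1),$$

*where the $W_j$ are independent standard normal and the $\lambda_j$ are the eigenvalues of the integral operator with kernel $\varepsilon\,k_p(x,x')\,\varepsilon'$.*

**Proof** See Appendix C. ∎

**Remark (no localization).** Take $\mathcal F_n=\mathcal F$ and $\mathcal T=\overline{\operatorname{span}}(\mathcal F-\mathcal F)$. Then (A3) asks only that the functions $h\in\mathcal T^\perp$ with $hF$ bounded be dense in $\mathcal T^\perp$. A dense subspace meets every closed subspace of finite codimension in a dense set, so this holds if $\mathcal T$ is finite-dimensional. It also holds if $F$ is bounded and $\mathcal T$ is $L_2(Z)$ plus a finite-dimensional space: start from the functions $b-\mathbb E(b\mid Z)$ with $b$ bounded. Theorem 5 thus covers significance tests and partially linear models with bounded covariates and Hölder smoothness $s>d/2$. It does so for every law of the covariates and every consistent estimator in the model.

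**Remark (the model of LS).** Let $\mathcal F=\{\mathcal M(\cdot;\theta)\}$, with $\theta$ in a ball around $\theta_0$. Suppose $\mathcal M$ and its first two derivatives are bounded by $F$, with $PF^4<\infty$. Lemma 3 gives (A2). If $\hat\theta-\theta_0=o_p(n^{-1/4})$, choose $n^{-1/2}\ll\delta_n\ll n^{-1/4}$ with $\hat\theta-\theta_0=o_p(\delta_n)$. Let $\mathcal F_n$ correspond to a ball of radius $2\delta_n$ whose center is within $\delta_n$ of $\theta_0$. Then (A3) holds with $\mathcal T$ the span of the scores: use difference quotients for (i) and Taylor's formula for (ii).

The center may be taken to be $\hat\theta$ rounded to a grid whose mesh is a small multiple of $\delta_n$. With probability tending to one, it is then one of boundedly many non-random points, and the $o_p(1)$ bounds on $\hat a$ in the proof hold for all of them at once. We recover the limit in Theorem 7 of LS without their rank condition, under the moment conditions stated here.

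**Remark (Donsker classes).** For a fixed $P$, the shattering condition in (A2) can be replaced by the assumption that $\{f/F\}$ is $P$-Donsker. The variable $\Xi$ in the proof of Lemma 2 is then $o_p(n^{-1/2})$, by asymptotic equicontinuity and the permanence properties in van der Vaart and Wellner (1996, Section 2.10).

### 3.3 Asymptotic Power

Let $G$ be a centered Gaussian element of $\mathcal H$ with the covariance of $\varepsilon\phi^\perp_X$. For $R\in L_2(P)$, put $\mu_R=P(R\phi^\perp)=P(R^\perp\phi)$. If $k$ is integrally strictly positive definite on $L_2(P)$, then $\mu_R=0$ exactly when $R\in\mathcal T$.

**Theorem 6** *Assume (A1)–(A3).*

*(i) If $Y=f_0(X)+R(X)/\sqrt n+\varepsilon$ and (A4) holds, then $T_n\xrightarrow{d}\|G+\mu_R\|^2-\mathbb E\|G\|^2$.*

*(ii) If $Y=f_0(X)+R(X)+\varepsilon$ and $\hat f\in\mathcal F_n$, then $T_n/n\xrightarrow{p}\|\mu_R\|^2$.*

**Proof** See Appendix C. ∎

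## 4. A Multiplier Bootstrap Procedure

Program (3) is solved only once. Critical values are obtained as follows.

1. Draw i.i.d. multipliers $V_i$ with mean zero and variance one, independently of the data.
2. Compute $T_n^*=(n-1)^{-1}\sum_{i\ne j}V_i\hat\varepsilon_i\langle\hat a_i,\hat a_j\rangle\hat\varepsilon_jV_j$.
3. Reject when $T_n$ exceeds the conditional $(1-\alpha)$-quantile of $T_n^*$.

**Theorem 7** *In the setting of Theorem 6(i), the conditional law of $T_n^*$ converges weakly, in probability, to the limit in Theorem 5. If $\mathbb E\|G\|^2>0$, the test has asymptotic size $\alpha$. In the setting of Theorem 6(ii) with $\mu_R\ne0$, its power tends to one.*

**Proof** See Appendix C. ∎

## 5. A Necessary and Sufficient Condition

We now show that the shattering condition cannot be weakened if the conclusions are to hold uniformly over designs. The simplest misspecification, one omitted binary covariate, already forces it.

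Let $\mathcal F$ be a class of functions of $Z$ with values in $[-1,1]$. Let $X=(Z,D)$ with $D\in\{0,1\}$, and write $e(Z)=\mathbb E(D\mid Z)$. Let $\mathcal P$ consist of all laws $P$ of $(Z,D,\varepsilon)$ such that

$$\tfrac14\le e(Z)\le\tfrac34,\qquad\mathbb E(\varepsilon\mid X)=0,\qquad1\le\mathbb E(\varepsilon^2\mid X)\le4,\qquad|\varepsilon|\le4 .$$

Write $\mathbb E_{P,f,\tau}$ for expectation when $Y=f(Z)+\tau(D-\frac12)+\varepsilon$. Fix $\alpha\in(0,1)$. A sequence of possibly randomized tests $\varphi_n$ has *uniform level* $\alpha$ if

$$\limsup_n\sup_{P\in\mathcal P,\,f\in\mathcal F}\mathbb E_{P,f,0}\varphi_n\le\alpha .$$

Its worst-case local power is

$$\beta(t)=\liminf_n\ \inf\big\{\mathbb E_{P,f,\tau}\varphi_n:\ P\in\mathcal P,\ f\in\mathcal F,\ \tau=\pm t/\sqrt n\big\},\qquad t>0 .$$

The benchmark is the projected kernel test with feature $\phi=D-\frac12$ and $\mathcal T=L_2(Z)$, run by an oracle who knows both $f$ and $\phi^\perp=D-e(Z)$. Let $z_\alpha$ be the two-sided normal critical value, and put

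$$v_P^2=\mathbb E[e(Z)(1-e(Z))]\ge\tfrac3{16},\qquad\Psi(s)=\Pr(|N(s,1)|>z_\alpha).$$

The oracle's limiting power at $\tau=t/\sqrt n$ is at least $\Psi(|t|v_P/2)$, with equality when the error variance is 4. We say that $\varphi_n$ has *oracle power* if, for every real $t$,

$$\liminf_n\inf_{P\in\mathcal P,\,f\in\mathcal F}\big\{\mathbb E_{P,f,t/\sqrt n}\varphi_n-\Psi(|t|v_P/2)\big\}\ge0 .$$

**Theorem 8** *Let $\mathcal F$ be convex and let $\kappa=\kappa(\mathcal F)$.*

*(i) The following are equivalent:*

- *(a) $\kappa=0$;*
- *(b) some sequence of tests of uniform level $\alpha$ has oracle power;*
- *(c) some estimator satisfies $\sup_{P,f}\mathbb E_{P,f,0}\|\hat f-f\|_n^2=o(n^{-1/2})$.*

*(ii) If $\kappa<\infty$ and $\beta_0<1$, some sequence of tests of uniform level $\alpha$ has $\beta(t)\ge\beta_0$ for all large $t$.*

*(iii) There is an absolute constant $C_0$ such that every sequence of tests of uniform level $\alpha$ satisfies*

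$$\beta(t)\le\alpha+C_0\,t^4/\kappa\qquad\text{whenever }0<t^2<\kappa .$$

*In particular, if $\kappa=\infty$ then $\beta(t)\le\alpha$ for every $t$.*

**Proof** See Appendix C. ∎

The tests in (b) and (ii) use program (3), with bounded weights and a rescaled penalty. The equivalence of (a) and (c) is the familiar relation between entropy and estimation rates (Yang and Barron, 1999). The new content is their equivalence with (b), together with (ii) and (iii).

For example, bounded 1-Lipschitz functions on $[0,1]^d$ have $\operatorname{fat}_\gamma\asymp\gamma^{-d}$. The estimation effect can be eliminated for $d=1$. For $d=2$, root-$n$ testing is possible, but every test falls short of the oracle. For $d\ge3$, no test has root-$n$ power.

**Theorem 9** *Let $\mathcal F$ be any class with values in $[-1,1]$.*

*(i) If $\mathcal F$ satisfies (1), some sequence of tests of uniform level $\alpha$ has oracle power. This holds in particular if $\operatorname{fat}_\gamma(\mathcal F)=O(\gamma^{-2}\log^{-4}(1/\gamma))$.*

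*(ii) If $\limsup_{\gamma\downarrow0}\gamma^2\operatorname{fat}_\gamma(\mathcal F)/\log^2(1/\gamma)=\infty$, every sequence of tests of uniform level $\alpha$ has $\beta(t)\le\alpha$ for every $t$.*

**Proof** See Appendix C. ∎

## 6. Conclusion

The limit found by LS holds far beyond smooth parametric models, and the projection need not be estimated at any rate. For bounded convex models, the condition $\operatorname{fat}_\gamma=o(\gamma^{-2})$ marks exactly where the estimation effect can be removed uniformly over designs.

Three limits should be noted. Necessity concerns uniformity over designs, and for a single law other conditions can suffice. For non-convex models a logarithmic gap remains. Finally, although (3) is convex, the cost of evaluating $B_n$ depends on the model, and we have not studied computation or finite-sample performance.

## A. Background on Entropy and Testing

A set is *$t$-separated* if its pairwise distances exceed $t$. A maximal $t$-separated subset is a net of radius $t$. The following result is Theorem 1 of Mendelson and Vershynin (2003), in the $L_p$ form recorded in Mendelson (2003).

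**Theorem 10** *For each $1\le p<\infty$ there are $K_p,c_p>0$ with the following property. If $\mathcal G$ is bounded by one, $\mu$ is a finitely supported law and $0<t<1$, then every $t$-separated subset of $\mathcal G$ in $L_p(\mu)$ has at most $(2/t)^{K_p\operatorname{fat}_{c_pt}(\mathcal G)}$ elements.*

We also use the following standard inequalities (Ledoux and Talagrand, 1991; Tsybakov, 2009, Chapter 2). Here the $\sigma_i$ are independent random signs.

- *Symmetrization:* $\mathbb E\sup_g|(P_n-P)g|\le2\,\mathbb E\sup_g|P_n\sigma g|$.
- *Contraction:* applying 1-Lipschitz maps that vanish at zero to the coordinates multiplies $\mathbb E_\sigma\sup_g|P_n\sigma g|$ by at most 2.
- *Finite maxima:* $\mathbb E_\sigma\max_{l\le N}P_n\sigma g_l\le\max_l\|g_l\|_n\sqrt{2\log N/n}$.
- *Dudley's bound:* for a standard normal vector $g$ and a set $A$ with Euclidean covering numbers $N(s)$, $\mathbb E\sup_{a\in A}\langle g,a\rangle\le C\int_0^\infty\sqrt{\log N(s)}\,ds$.
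- *Two-point testing:* total variation distance is at most $\sqrt{\chi^2}$. The average error of any test between two laws with Kullback–Leibler divergence $K$ is at least $e^{-K}/4$.

## B. Auxiliary Lemmas

For a class $\mathcal G$, let $H(\gamma)$ be the supremum, over finitely supported $\mu$, of the log-cardinalities of $\gamma$-separated subsets of $\mathcal G-\mathcal G$ in $L_4(\mu)$. Entropy bounds without logarithmic factors are due to Rudelson and Vershynin (2006). We derive the version needed here from Theorem 10.

**Lemma 11** *If $\mathcal G$ is bounded by one and $\kappa(\mathcal G)<\infty$, then $H(\gamma)\le w(\gamma)^2/\gamma^2$ for a bounded nondecreasing function $w$. If $\kappa(\mathcal G)=0$, one may take $w(0+)=0$.*

**Proof** The function $v(\gamma)=\gamma^2\operatorname{fat}_\gamma(\mathcal G)$ is bounded on $(0,\infty)$. Fix $\mu$, $g_0\in\mathcal G$ and $\rho>0$, and let $\mathcal B=\{g-g_0:g\in\mathcal G,\ \|g-g_0\|_4\le\rho\}$.

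Let $\chi_j$ be truncation to $[-2^j\rho,2^j\rho]$, and put $\psi_0=\chi_0$ and $\psi_j=\chi_j-\chi_{j-1}$. Every $b\in\mathcal B$ is the finite sum $\sum_j\psi_j(b)$. Each $\psi_j$ is nondecreasing and 1-Lipschitz, so $\operatorname{fat}_\gamma(\psi_j\circ\mathcal B)\le\operatorname{fat}_\gamma(\mathcal G)$. Also $|\psi_j|\le2^j\rho$, and by Markov's inequality the support of $\psi_j(b)$ has measure at most $16\cdot2^{-4j}$.

Choose a maximal $s_j$-separated subset of $\psi_j\circ\mathcal B$ in $L_8(\mu)$, where $s_j=2^{j/4}\rho/60$. By Theorem 10, its log-cardinality is at most

$$C(j+1)\operatorname{fat}_{c_8s_j}(\mathcal G)\le C'\rho^{-2}(j+1)2^{-j/2}v(c_8s_j).$$

By Hölder's inequality on the union of two supports, it is an $L_4(\mu)$ net of radius $s_j(32\cdot2^{-4j})^{1/8}\le2^{-j/4}\rho/30$. These radii sum to less than $\rho/4$. Hence $\mathcal B$ is covered by at most $\exp(\Omega(\rho)/\rho^2)$ balls of radius $\rho/4$, where

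$$\Omega(\rho)=C'\sum_{j\ge0}(j+1)2^{-j/2}v(c_8s_j).$$

The function $\Omega$ is bounded. If $\kappa(\mathcal G)=0$, then $\Omega(0+)=0$ by dominated convergence.

Let $N(\rho)$ be the $L_4(\mu)$ covering number of $\mathcal G$ with centers in $\mathcal G$. Moving centers into the class at most doubles the radius, so

$$\log N(\rho/2)\le\log N(\rho)+\Omega(\rho)/\rho^2,\qquad N(2)=1 .$$

Summing over dyadic radii shows that $\rho^2\log N(\rho)$ is bounded, and tends to zero if $\kappa(\mathcal G)=0$, uniformly in $\mu$. A $\gamma$-separated subset of $\mathcal G-\mathcal G$ has at most $N(\gamma/4)^2$ elements. Take $w(\gamma)=\sup_{s\le\gamma}s\sqrt{H(s)}$. ∎

**Lemma 12** *In the setting of Lemma 11, for every sample and all $\rho,\theta>0$,*

$$\mathbb E_\sigma\sup\big\{|P_n\sigma d|:\ d\in\mathcal G-\mathcal G,\ P_n|d|\le\rho\big\}\le\theta\rho+\frac{\omega_\theta(\rho)}{\sqrt n},$$

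*where $\omega_\theta(\rho)=6\sum_{j\ge0}(2^j\theta)^{-1/3}w(2^j\theta\rho)$. The function $\omega_\theta$ is bounded, and $\omega_\theta(0+)=0$ if $\kappa(\mathcal G)=0$.*

**Proof** Call the set of functions in the supremum $\mathcal B$. It is symmetric, so the absolute value may be dropped. Put $\gamma_j=2^j\theta\rho$. Let $\mathcal N_j\ni0$ be a maximal $\gamma_j$-separated subset of $\mathcal B$ in $L_4(P_n)$, and let $\pi_jd$ be a point of $\mathcal N_j$ nearest to $d$. Since $\mathcal N_j=\{0\}$ for large $j$,

$$d=(d-\pi_0d)+\sum_{j\ge0}(\pi_jd-\pi_{j+1}d).$$

The first term contributes at most $\theta\rho$.

The $j$th link takes at most $e^{2H(\gamma_j)}$ values. Its $L_4(P_n)$ norm is at most $3\gamma_j$. Because both endpoints lie in $\mathcal B$, its $L_1(P_n)$ norm is at most $2\rho$. The inequality $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$ bounds its $L_2(P_n)$ norm by $3\rho^{1/3}\gamma_j^{2/3}$. By the bound for finite maxima, this link contributes at most $6(\rho/\gamma_j)^{1/3}w(\gamma_j)/\sqrt n$. Sum over $j$. The last claim follows by dominated convergence. ∎

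For the lower bounds, say that $\mathcal F$ *contains an $(m,\tau,\zeta)$-box* if there are distinct points $z_1,\dots,z_m$ and numbers $r_j$ and $b_j\ge\tau$, with $|r_j|+b_j\le1$, such that for each $s\in\{-1,1\}^m$ some $f_s\in\mathcal F$ satisfies

$$|f_s(z_j)-r_j-s_jb_j|\le\zeta\qquad\text{for all }j.$$

The counting argument in part (ii) of the next lemma follows Alon et al. (1997).

**Lemma 13** *Let $\mathcal F$ be bounded by one and $\gamma$-shatter $K$ points, where $\gamma\le1/2$.*

*(i) If $\mathcal F$ is convex, it contains a $(K,\gamma,0)$-box.*

*(ii) In general it contains an $(m,\gamma/2,\gamma^3)$-box with $m\ge\lfloor K/\Lambda\rfloor/\Lambda$, where $\Lambda=\log_2(18K\gamma^{-6})$.*

**Proof** View the $2^K$ shattering functions as vectors in $\mathbb R^K$.

(i) The support function of their convex hull at $u$ is at least $\langle u,r\rangle+\gamma\|u\|_1$. The hull therefore contains $r+[-\gamma,\gamma]^K$.

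(ii) Round all coordinates toward zero to multiples of $\gamma^3$. Any two of the rounded vectors differ by at least $\gamma$ in some coordinate. A *triple* $(j,a,b)$ consists of a coordinate and two grid values with $b-a\ge\gamma$. There are at most $Q=9K\gamma^{-6}$ triples. A family of vectors *realizes* a set of triples with distinct coordinates if every choice of one value from each triple occurs in the family.

We claim that a family of at least $(2Q)^l$ rounded vectors realizes at least $2^l$ sets, the empty set included. It suffices to prove this with $Q$ replaced by the exact number of triples. The case $l=0$ is clear. For $l\ge1$, split $(2Q)^l$ of the vectors into pairs, and assign to each pair a triple on which it differs. Some triple $(j,a,b)$ is assigned to at least $(2Q)^{l-1}$ pairs. By induction, the two subfamilies with $j$th coordinate $a$ and $b$ each realize at least $2^{l-1}$ sets, none involving $j$. A set realized by both yields a further set, obtained by adding $(j,a,b)$. This proves the claim.

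Take $l=\lfloor K/\Lambda\rfloor$. There are at most $(2Q)^m=2^{m\Lambda}$ sets of at most $m$ triples. Hence some realized set has at least $l/\Lambda$ elements, and it is the required box. ∎

**Lemma 14** *There is an absolute constant $C_0$ with the following property. If $\mathcal F$ contains an $(m,\tau,\zeta)$-box with $\tau>0$ and $m\ge n$, then every test $\varphi$ in the setting of Section 5 satisfies*

$$\inf_{P,f,\pm}\mathbb E_{P,f,\pm\tau}\varphi\le\sup_{P,f}\mathbb E_{P,f,0}\varphi+C_0\Big(\frac{n^2\tau^2}m+\tau+n\zeta\Big).$$

**Proof** Note that $\tau\le1$. For $\vartheta\in\{-\tau,0,\tau\}$, define a mixture $Q_\vartheta$ as follows.

- Let $Z$ be uniform on $z_1,\dots,z_m$.
- Draw independent fair signs $\sigma_j$ and set $e(z_j)=\frac12+\frac14\sigma_j$.
- Given $\sigma$, draw independent signs $s_j$ with mean $-\vartheta\sigma_j/b_j$.
- Let $Y\in\{-2,2\}$ have conditional mean $f_s(Z)+\vartheta(D-\frac12)$.

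This mean lies in $[-\frac32,\frac32]$, so every component of the mixture has its law in $\mathcal P$. Replacing $f_s(z_j)$ by $r_j+s_jb_j$ changes $Q_\vartheta$ by at most $n\zeta$ in total variation, and we make this replacement.

The law of the covariates does not depend on $\vartheta$, so we condition on them. The $\sigma_j$ are then independent, with means $\bar\sigma_j$ say, and responses at different points $z_j$ are independent. Let $\nu_j$ be the number of observations at $z_j$. The probability that their responses equal $(y_i)$ is

$$p_j(\vartheta)=\frac{q(r_j+b_j,\vartheta)+q(r_j-b_j,\vartheta)}2-\vartheta\bar\sigma_j\,\frac{q(r_j+b_j,\vartheta)-q(r_j-b_j,\vartheta)}{2b_j},$$

where

$$q(c,\vartheta)=\prod_{i:Z_i=z_j}\Big[\frac12+\frac{y_i}8\Big(c+\vartheta\big(D_i-\tfrac12\big)\Big)\Big].$$

If $\nu_j=1$, Bayes' rule gives $\bar\sigma_j=D_i-\frac12$. The two terms involving $\vartheta$ then cancel, so $p_j$ does not depend on $\vartheta$.

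If $\nu_j\ge2$, the partial derivatives of $q$ of order at most three are bounded by $\nu_j^3$ on $[-1,1]^2$. The second quotient in $p_j$ is an average of $\partial_cq$, so $|p_j'|$ and $|p_j''|$ are at most $4\nu_j^3$. Also $p_j(0)\ge4^{-\nu_j}$. Thus, for an absolute constant $C$,

$$\frac{p_j(\pm\tau)}{p_j(0)}=1+\ell_j^\pm,\qquad\ell_j^\pm=\pm\tau u_j+\tau^2u_j^\pm,\qquad|u_j|,|u_j^\pm|\le C^{\nu_j}.$$

Under $Q_0$, each $\ell^\pm_j$ has conditional mean zero. Put $W=\sum_{j:\nu_j\ge2}C^{2\nu_j}$. The conditional chi-square divergence of $\frac12(Q_\tau+Q_{-\tau})$ from $Q_0$ satisfies

$$1+\chi^2=\frac14\sum_{\iota,\iota'\in\{+,-\}}\ \prod_{j:\nu_j\ge2}\big(1+\mathbb E_0\,\ell_j^\iota\ell_j^{\iota'}\big)\le\cosh(\tau^2W)\,e^{3\tau^3W}.$$

If $\tau^2W\le1$, the conditional total variation distance is therefore at most a constant times $\tau^2W+\sqrt{\tau^3W}$, and hence at most $C'(\tau^2W+\tau)$. If $\tau^2W>1$, that bound is trivial. Finally, since $n\le m$,

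$$\mathbb EW\le m\sum_{\nu\ge2}\frac{C^{2\nu}(n/m)^\nu}{\nu!}\le C''\,\frac{n^2}m .$$

The smallest power is at most the power under $\frac12(Q_\tau+Q_{-\tau})$. The largest size is at least the size under $Q_0$. The lemma follows. ∎

## C. Verifications and Proofs

**Proof of Lemma 2.** The class $\mathcal D=\mathcal G-\mathcal G$ is convex and symmetric. Put $\rho=M/\sqrt n$ and $\mathcal D_\rho=\{d\in\mathcal D:P|d|\le\rho\}$, and let

$$\Xi=\sup_{\mathcal D_\rho}\big|(P_n-P)(hd)\big|+\sup_{\mathcal D_\rho}\big|(P_n-P)|d|\big| .$$

Every $d\in\mathcal D_\rho$ has $P_n|d|\le\rho+\Xi$. Symmetrization, contraction and Lemma 12, applied conditionally on the sample, give

$$\mathbb E\Xi\le8\theta(\rho+\mathbb E\Xi)+8n^{-1/2}\,\mathbb E\,\omega_\theta(\rho+\Xi).$$

Take $\theta=\eta^2/64$. Then

$$\frac{\mathbb E\Xi}\rho\le\frac{\eta^2}4+\frac{16}M\,\mathbb E\,\omega_\theta(\rho+\Xi).\tag{4}$$

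Since $\omega_\theta$ is bounded, the right side is at most $\eta^2/2$ for large $M$.

If $\kappa(\mathcal G)=0$, take $M=1$. Then (4) first shows that $\mathbb E\Xi=O(n^{-1/2})$ uniformly in $(P,h)$. Hence $\mathbb E\,\omega_\theta(\rho+\Xi)\to0$ uniformly, and the right side of (4) is at most $\eta^2/2$ for $n\ge n_0$.

In both cases, Markov's inequality gives $\Xi\le\eta\rho/2$ with probability at least $1-\eta$. Work on this event. For any $d\in\mathcal D$, the function $\rho d/(\rho+P|d|)$ lies in $\mathcal D_\rho$. Hence both $|(P_n-P)(hd)|$ and $P|d|-P_n|d|$ are at most $\frac\eta2(\rho+P|d|)$. The second bound gives $\rho+P|d|\le2(\rho+P_n|d|)$. The first then gives

$$|(P_n-P)(hd)|\le\eta\,(\rho+P_n|d|).$$

The vectors $(d(X_1),\dots,d(X_n),P(hd))$ form a bounded convex set. By the minimax theorem for bilinear functions,

$$\min_{u\in[-\eta,\eta]^n}\sup_{d\in\mathcal D}\big\{P_n((h+u)d)-P(hd)\big\}=\sup_{d\in\mathcal D}\big\{(P_n-P)(hd)-\eta P_n|d|\big\}\le\eta\rho .$$

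The symmetry of $\mathcal D$ supplies the absolute value. ∎

**Proof of Lemma 3.** Suppose $\operatorname{conv}\mathcal G$ $\gamma$-shatters $m$ points, and let $\mu$ be uniform on them. Fix $\rho>0$ and take a $\rho$-net of $\mathcal G$ in $L_2(\mu)$ with at most $N=N_2(\rho,\mathcal G)$ elements. Let $\Pi$ be the projection of $\mathbb R^m$ on the orthogonal complement of the net, and let $g$ be standard normal in $\mathbb R^m$.

A linear function has the same supremum over a set and over its convex hull. Shattering therefore gives

$$\sup_{f\in\mathcal G}\langle\Pi g,f\rangle\ge\langle\Pi g,r\rangle+\gamma\|\Pi g\|_1 .$$

Moreover $\mathbb E\|\Pi g\|_1=\sqrt{2/\pi}\sum_i\Pi_{ii}^{1/2}\ge\sqrt{2/\pi}\,(m-N)$. The set $\Pi\mathcal G$ lies in the $L_2(\mu)$ ball of radius $\rho$, and its covering numbers do not exceed those of $\mathcal G$. By Dudley's bound,

$$\gamma(m-N)\le C\sqrt m\,J(\rho),\qquad J(\rho)=\int_0^\rho\sqrt{\log N_2(s,\mathcal G)}\,ds .$$

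So either $m\le2N$ or $\gamma^2m\le4C^2J(\rho)^2$. Let $\gamma\to0$ and then $\rho\to0$. ∎

**Verification of Example (2).** Two points of a $\gamma$-shattered set satisfy $\varpi(|x-x'|)\ge2\gamma$. If $m\ge2$ points are shattered, then $2\gamma\le\varpi(1/(m-1))=o(m^{-1/2})$. Thus $\kappa=0$.

Let $g_{jl}$, $l\le2^j$, be the tent functions of height one on the dyadic intervals of length $2^{-j}$. We have $\sum_j\varpi(2^{-j})\min(1,2^js)\le C\varpi(s)$ for $0<s\le1$. For a small $c>0$, the class therefore contains every function $c\sum_{j\le J}\varpi(2^{-j})\sum_l\pm g_{jl}$. Under the uniform law, $\operatorname{Var}g_{jl}\ge2^{-j}/12$. The expected supremum of the Brownian bridge over these functions is thus at least

$$c'\sum_{j\le J}2^{j/2}\varpi(2^{-j})=c'\sum_{j\le J}\frac1{1+j\log2}\to\infty .$$

So the class is not Donsker. ∎

**Proof of Lemma 4.** Write $\phi^\parallel=\phi-\phi^\perp$, and let $\mathcal J$ be the objective in (3).

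*Upper bound.* Given $\delta>0$, choose $h_1,\dots,h_L$ as in (A3)(ii) such that $\sum_{l\le L}h_l(x)e_l$ is within $\delta$ of $\phi^\perp_x$ in mean square norm. Let $A$ bound every $|h_lF|$. Apply Lemma 2 to $\operatorname{conv}\{f/F\}$ and to each $h_lF/A$, and multiply the resulting perturbation by $A/F$. With probability at least $1-L\eta$, we obtain vectors $u_l$ with entries at most $A\eta$ in absolute value, such that

$$\sup_{f,f'\in\mathcal F_n}\big|\sqrt n\,P_n\big((h_l+u_l)(f-f')\big)\big|\le A\eta+o(1).$$

The $o(1)$ term comes from (A3)(ii). Evaluate $\mathcal J$ at $\sum_l(h_l+u_l)e_l$ and use the law of large numbers. Since $\eta$ and $\delta$ are arbitrary,

$$\mathcal J(\hat a)\le P\|\phi^\parallel\|^2+o_p(1).\tag{5}$$

*Expansion.* We have $\mathcal J(\hat a)\le\mathcal J(0)\le\sup_xk(x,x)$, so $\|\hat a\|_n$ and $B_n(\hat a)$ are bounded. For $g=\lim c_nd_n$ as in (A3)(i),

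$$\|P_n(\hat ag)\|\le\|\hat a\|_n\,\|g-c_nd_n\|_n+|c_n|n^{-1/2}B_n(\hat a)=o_p(1).$$

The function $\phi^\parallel$ is a mean square limit of finite sums of such functions times fixed elements of $\mathcal H$. Hence $P_n\langle\hat a,\phi^\parallel\rangle=o_p(1)$. Also $P_n\langle\phi^\perp,\phi^\parallel\rangle=o_p(1)$ by the law of large numbers. Therefore

$$\mathcal J(\hat a)=\|\hat a-\phi^\perp\|_n^2+B_n(\hat a)^2+P\|\phi^\parallel\|^2+o_p(1).$$

Comparison with (5) proves the lemma. ∎

**Proof of Theorems 5 and 6.** Consider first the local alternatives, with $R=0$ under the null. Put $\Delta=\hat a-\phi^\perp$ and $\xi=\varepsilon\phi^\perp$.

The array $\Delta$ depends only on the covariates. Given them, both $\|\sqrt nP_n(\Delta\varepsilon)\|^2$ and $\|\Delta\varepsilon\|_n^2$ have expectation at most $C\|\Delta\|_n^2=o_p(1)$. With probability tending to one, $\|\sqrt nP_n(\hat a(f_0-\hat f))\|\le B_n(\hat a)$. Also $P_n(\hat aR)\to\mu_R$ in probability. Lemma 4 thus gives

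$$\sqrt nP_n(\hat a\hat\varepsilon)=\sqrt nP_n\xi+\mu_R+o_p(1).\tag{6}$$

Let $d=\hat\varepsilon-\varepsilon$. By (A4) and $PR^2<\infty$, we have $\|d\|_n=o_p(1)$ and $\max_i|d_i|=O_p(1)$. For every $L$,

$$\|\hat a\hat\varepsilon-\xi\|_n\le\|\Delta\varepsilon\|_n+L\|d\|_n+\max_i|d_i|\Big(\|\Delta\|_n+\big\|\phi^\perp1\{\|\phi^\perp\|>L\}\big\|_n\Big).$$

Letting $n\to\infty$ and then $L\to\infty$ gives

$$\|\hat a\hat\varepsilon-\xi\|_n=o_p(1).\tag{7}$$

Now use the identity

$$\tfrac{n-1}nT_n=\|\sqrt nP_n(\hat a\hat\varepsilon)\|^2-\|\hat a\hat\varepsilon\|_n^2 .\tag{8}$$

Since $\mathbb E\|\xi\|^2<\infty$, equations (6)–(8) and the central limit theorem in Hilbert space prove Theorem 6(i). The covariance operator of $\xi$ has the same nonzero eigenvalues as the integral operator with kernel $\langle\xi,\xi'\rangle=\varepsilon k_p(x,x')\varepsilon'$. This proves Theorem 5.

Under a fixed alternative, Lemma 4 gives $P_n(\hat a\hat\varepsilon)\to\mu_R$ in probability. The residuals are dominated by the square integrable variable $|\varepsilon|+|R|+2F$, so

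$$\|\hat a\hat\varepsilon\|_n^2\le\|\hat a\|_n^2\max_i\hat\varepsilon_i^2=o_p(n).$$

Theorem 6(ii) follows from (8). ∎

**Proof of Theorem 7.** Identity (8) holds for $T_n^*$ with $V\hat a\hat\varepsilon$ in place of $\hat a\hat\varepsilon$. Given the data, both $\|\sqrt nP_n(V(\hat a\hat\varepsilon-\xi))\|^2$ and $\|V(\hat a\hat\varepsilon-\xi)\|_n^2$ have expectation $\|\hat a\hat\varepsilon-\xi\|_n^2$. By (7), we may replace $\hat a\hat\varepsilon$ by $\xi$. The law of large numbers gives $\|V\xi\|_n^2\to\mathbb E\|G\|^2$.

For almost every sample, $\max_i\|\xi_i\|/\sqrt n\to0$ and the sample covariances converge. Lindeberg's theorem then applies conditionally to the first $L$ coordinates of $\sqrt nP_n(V\xi)$. The conditional second moment of the remaining coordinates converges to $\sum_{l>L}\mathbb E\langle\xi,e_l\rangle^2$, which vanishes as $L\to\infty$. So $\sqrt nP_n(V\xi)$ converges conditionally to $G$, and the first claim follows.

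If $\mathbb E\|G\|^2>0$, the limit has a continuous distribution function, which gives the size. Under a fixed alternative, $\mathbb E^*|T_n^*|\le4\|\hat a\hat\varepsilon\|_n^2=o_p(n)$, while $T_n/n$ has a positive limit. ∎

**Proof of Theorem 8.**

*Step 1: estimation, and (a) implies (c).* Suppose $\kappa<\infty$. By Lemma 11, $\mathcal F$ has a $\delta$-net in $\|\cdot\|_n$, depending only on the covariates, with log-cardinality at most $w(\delta)^2/\delta^2$. Let $\hat f$ be the least squares fit over this net, and let $f^\circ$ be the net point nearest to $f$. Let $g=f+\tau(D-\frac12)$ be the true regression. Then

$$\|\hat f-g\|_n^2\le\|f^\circ-g\|_n^2+2P_n\big(\varepsilon(\hat f-f^\circ)\big).$$

By Hoeffding's inequality, the maximum over net points $f'\ne f^\circ$ of $|P_n(\varepsilon(f'-f^\circ))|^2/\|f'-f^\circ\|_n^2$ has expectation at most $C(1+w(\delta)^2/\delta^2)/n$. It follows that

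$$\mathbb E_{P,f,\tau}\|\hat f-f\|_n^2\le C\Big(\delta^2+\tau^2+\frac1n+\frac{w(\delta)^2}{n\delta^2}\Big).$$

With $\delta=n^{-1/4}$, the estimator is uniformly consistent for $\tau=t/\sqrt n$. If $\kappa=0$, let $\delta n^{1/4}$ tend to zero slowly enough. This gives (c).

*Step 2: part (ii), and (a) implies (b).* Fix $\eta\le1/50$, take $M$ from Lemma 2, and put $\phi=D-\frac12$ and $\mathcal F_n=\mathcal F$. Let $\hat a$ minimize

$$\|a-\phi\|_n^2+\frac{B_n(a)^2}{M^2\eta}\qquad\text{over }a\in[-1,1]^n .$$

Comparison with $a=0$ gives $B_n(\hat a)\le M\sqrt\eta/2$. Use the estimator of Step 1, and reject when

$$\|\hat a\|_n\ge\tfrac1{10}\qquad\text{and}\qquad|\sqrt nP_n(\hat a\hat\varepsilon)|>z_\alpha\|\hat a\hat\varepsilon\|_n+B_n(\hat a).$$

At $\tau=t/\sqrt n$, the statistic $\sqrt nP_n(\hat a\hat\varepsilon)$ differs from $\sqrt nP_n(\hat a\varepsilon)+tP_n(\hat a\phi)$ by at most $B_n(\hat a)$. Let $s^2$ be the conditional variance of $\sqrt nP_n(\hat a\varepsilon)$, so that $\|\hat a\|_n\le s\le2\|\hat a\|_n$. The weights and errors are bounded, so Step 1 and Chebyshev's inequality give $\|\hat a\hat\varepsilon\|_n-s=o_p(1)$. On $\{\|\hat a\|_n\ge1/10\}$, the Berry–Esseen theorem applies conditionally to $\sqrt nP_n(\hat a\varepsilon)/s$. These approximations are uniform in $P$, $f$ and $\eta$. The test therefore has uniform level $\alpha$.

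For the power, apply Lemma 2 to $h=D-e(Z)$, for which $P(hd)=0$. With probability at least $1-\eta$, the vector $h+u$ is feasible, its penalty is at most $\eta$, and

$$\|h+u-\phi\|_n^2\le P_n(e-\tfrac12)^2+\eta .$$

We have $P(e-\frac12)^2=\frac14-v_P^2$ and $\|\phi\|_n^2=\frac14$. By Chebyshev's inequality, with probability at least $1-\eta-1/(n\eta^2)$,

$$2P_n(\hat a\phi)-\|\hat a\|_n^2\ge v_P^2-3\eta>\tfrac1{10}.$$

The left side is at most $\|\hat a\|_n$, and it is also at most $(P_n(\hat a\phi))^2/\|\hat a\|_n^2$. Hence $\|\hat a\|_n\ge1/10$ and $P_n(\hat a\phi)/s\ge\frac12(v_P^2-3\eta)^{1/2}$. Uniformly in $P$ and $f$, the power is at least

$$\Pr\Big(\big|N\big(\tfrac{|t|}2(v_P^2-3\eta)^{1/2},1\big)\big|>z_\alpha+10M\sqrt\eta\Big)-\eta-\frac1{n\eta^2}-o(1).$$

Taking $\eta<1-\beta_0$ and $t$ large proves (ii). If $\kappa=0$, then $M=1$. Let $\eta=\eta_n\to0$ so slowly that $n\ge n_0(\eta_n)$ and $n\eta_n^2\to\infty$. This proves (b).

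*Step 3: part (iii), and (b) implies (a).* Let $t^2<\kappa'<\kappa$. Along a sequence $\gamma\to0$, the class $\gamma$-shatters $m=\lceil\kappa'/\gamma^2\rceil$ points. Put $n=\lceil t^2/\gamma^2\rceil\le m$ and $\tau=t/\sqrt n\le\gamma$. Then $n^2\tau^2/m\to t^4/\kappa'$. Lemmas 13(i) and 14 give $\beta(t)\le\alpha+C_0t^4/\kappa'$. Letting $\kappa'\uparrow\kappa$ proves (iii).

Oracle power implies $\beta(t)\ge\Psi(\sqrt3\,t/8)$. Since $\Psi(0)=\alpha$, $\Psi'(0)=0$ and $\Psi''(0)>0$, this is at least $\alpha+c_\alpha t^2$ for small $t$, with $c_\alpha>0$. If $\kappa>0$, that contradicts (iii).

*Step 4: (c) implies (a).* Suppose $0<\kappa'<\kappa$. Take $\gamma$ and $m$ as in Step 3, but now let $n=\lceil m/\gamma^2\rceil$. Let $Z$ be uniform on the box from Lemma 13(i), and let $D$ be an independent fair coin. Let $Y\in\{-2,2\}$ have mean $r_j+s_j\gamma$ at $z_j$, where the $s_j$ are independent fair signs.

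Given the covariates, flipping $s_j$ changes the law of the data by Kullback–Leibler divergence at most $2\nu_j\gamma^2$, where $\nu_j$ counts the observations at $z_j$. A wrong sign costs squared error at least $\gamma^2$. By the two-point bound and Jensen's inequality, the Bayes risk is at least

$$\frac{\gamma^2}4\,\mathbb E\sum_j\frac{\nu_j}n\,e^{-2\nu_j\gamma^2}\ge\frac{\gamma^2}4\exp\Big\{-2\gamma^2\Big(1+\frac{n-1}m\Big)\Big\}\ge\frac{\gamma^2}{4e^4}.$$

Since $\gamma^2\ge\sqrt{\kappa'/n}$, statement (c) fails. ∎

**Proof of Theorem 9.** For (i), apply Theorem 8 to $\operatorname{conv}\mathcal F$, which has $\kappa=0$ by Lemma 3. The stated bound on $\operatorname{fat}_\gamma$ implies (1) by Theorem 10.

For (ii), fix $t$ and a large $A$. Along a sequence $\gamma\to0$, the class $\gamma$-shatters $K=\lceil A\gamma^{-2}\log^2(1/\gamma)\rceil$ points. For small $\gamma$, Lemma 13(ii) gives an $(m,\gamma/2,\gamma^3)$-box with $m\ge cA\gamma^{-2}$, where $c>0$ is absolute.

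Put $n=\lceil4t^2/\gamma^2\rceil$ and $\tau=t/\sqrt n\le\gamma/2$. If $A$ is large enough, then $n\le m$. Also $n\gamma^3\to0$. Lemma 14 gives $\beta(t)\le\alpha+4C_0t^4/(cA)$. Letting $A\to\infty$ completes the proof. ∎
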